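\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{enumerate}
\usepackage{amssymb,amsmath}
\newcommand{\eop}{\hfill{$\blacksquare$}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Minimax Gap of Age-Difference Scheduling\\ When Transmissions Rarely Succeed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose $N$ sources with one-packet buffers and Bernoulli arrivals share $d$ channels, and a transmission succeeds with probability $p$. Singhal, Kavitha and Shankar studied the rule that schedules the sources with the largest differences between destination age and source age. They showed that its total expected Age of Information over $T$ slots is within $O(p^2)$ of the optimum. The rule is stationary and ignores the arrival rates. We ask how far this guarantee can be improved.

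For initial ages at most $B$, with $B\ge2$, we prove that the gap never exceeds $4dp^2T^3(B+pT^2)$. We prove a matching lower bound when $T\ge3$, $pT$ is below an absolute constant and $N/d$ is above one. In this range, every policy that is not told the arrival rates loses a constant multiple of $dp^2T^3(B+pT^2)$ on some instance, even if it randomises and learns. For fixed $B$, $d$ and such $N$, a vanishing gap can therefore be guaranteed without the rates for horizons up to $o(p^{-3/5})$, and no further. Finally, for small $pT$, $N\ge 3d$ and large enough $T$ and $B$, even a stationary policy that knows the rates can be forced to lose order $dp^2T^3B$ at some stage.
\end{abstract}

\section{Introduction}
A monitor that tracks many sources through a few unreliable channels must repeatedly decide whom to hear from. The staleness of its knowledge is measured by the age of information (AoI) \cite{kaul}. When packets arrive at random they also age while waiting at the sources, and a delivery lowers the AoI only by the difference between the two ages. This suggests serving the largest differences first.

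The authors in \cite{sks} analyse this policy, denoted $\pi^\Delta$, over a finite horizon $T$. They bound its distance from the optimum by a multiple of $p^2$, where $p$ is the success probability. They also point out that it is stationary and that it does not use the arrival rates. Two questions remain. How large is the gap in terms of the horizon, the initial ages and the number of channels? And could another policy keep one of these two features and have a much smaller gap? We answer both when $pT$ is small.

\noindent
\textbf{Related work:} The closest result is \cite[Theorem 1]{sks}. For $d$ channels and initial ages at most $B$, it bounds the gap by $p\,p_d(D_1(B+1)+D_2)$, where $p_d=1-(1-p)^d$. The recursions that define $D_1$ and $D_2$ make them at least of order $dT^3$ and $dT^4$, and eventually exponential in $T$. For $pd\le1$ that bound is thus at least of order $d^2p^2T^3(B+T)$. No lower bound is given there.

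Scheduling by age differences appears earlier in \cite{beytur}, as a special case of Max-Weight in \cite{km}, and under the name age-gain in \cite{chen}. The guarantee in \cite{km} is a factor of four for the long-run average on one channel. Constant factors for a related continuous-time model are proved in \cite{sv}. For synchronised arrivals and one exponential server, \cite{sun} proves that serving the oldest flow is exactly optimal. Regret lower bounds for AoI are proved in \cite{fatale}, where the unknown parameters are the channel reliabilities. We know of no earlier lower bound on the finite-horizon gap in the model of \cite{sks}.

We borrow three ideas. Coupling the deliveries of two policies is as in \cite{sun}. That a greedy rule gains an order of accuracy when near-ties are rare is the margin, or action-gap, principle \cite{at,far}; here the rarity of near-ties is not assumed, and has to be proved for all arrival rates. For that we use the new-better-than-used property of order statistics of exponential variables \cite{bp}.

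\noindent
\textbf{Contributions:} For initial ages at most $B$, with $B\ge2$, we prove the following.
\begin{enumerate}[(a)]
\item The gap of $\pi^\Delta$ is at most $4dp^2T^3(B+pT^2)$, for all values of the other parameters (Theorem \ref{thm_up}). Compared with \cite{sks}, the exponential growth and a factor $d$ disappear, and $p^2T^4$ is replaced by $p^3T^5$.
\item If $T\ge3$, $pT$ is small and $N/d$ is large, no policy that is not told the arrival rates improves on this worst case by more than an absolute constant factor (Theorem \ref{thm_low}).
\item If $pT$ is small, $N\ge3d$, and $T$ and $B$ are large enough, a stationary policy cannot keep its gap below order $dp^2T^3B$ at every stage, even with known rates (Theorem \ref{thm_stat}).
\end{enumerate}

\section{Problem Definition}
We use the model of \cite{sks}. There are $N$ sources, $d\le N$ channels and slots $t=0,\dots,T-1$. In each slot, source $n$ receives a packet with probability $q_n$, and this packet overwrites any stored one. Each scheduled source uses one channel and succeeds with probability $p\in(0,1]$. Arrivals and successes are mutually independent.

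\vspace{1mm}
\noindent
\textbf{Ages and gains:} Let $h_n\ge1$ be the AoI of source $n$ at the destination, and let $g_n\in\{0,\dots,h_n\}$ be the age of the newest packet that the source has received. We call $\delta_n=h_n-g_n$ its \emph{gain}. An empty buffer, written $\psi$ in \cite{sks}, corresponds to $\delta_n=0$. Let $\mathcal X_B$ be the set of states $x=(\mathbf g,\mathbf h)$ with all $h_n\le B$, where $B$ is an integer. The \emph{fresh state} has $g_n=h_n=1$ for all $n$.

\vspace{1mm}
\noindent
\textbf{Policies and gaps:} A policy may randomise, may use the whole history, and may know $N,d,p,T$ and $B$. It is \emph{rate-blind} if it is the same for all $q=(q_1,\dots,q_N)$. Such a policy is free to estimate $q$ from what it sees. The policy $\pi^\Delta$ schedules $d$ sources with the largest gains, with any rule for ties that does not use $q$. Let
$$V^\pi(x)=\E_{\pi,x}\sum_{t=0}^{T-1}\sum_{n=1}^N h_n(t),\qquad V^*(x)=\min_\pi V^\pi(x),$$
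where the minimum is for the given $q$. The \emph{gap} of $\pi$ is $V^\pi(x)-V^*(x)$.

\section{MDP Formulation}
We rewrite the Markov Decision Process (MDP) of \cite{sks} in terms of gains.

\vspace{1mm}
\noindent
\textbf{Actions:} An action $A$ is a set of $d$ sources. An attempt by an empty source also has an observed outcome, but changes nothing. The work-conserving actions of \cite{sks} are obtained by padding with empty sources. By Lemma \ref{lem_swap}, allowing the other actions does not change $V^*$.

\vspace{1mm}
\noindent
\textbf{Transitions:} A success of source $n$ first resets $\delta_n$ to $0$. Then, if a packet arrives, $\delta_n$ grows by $g_n+1$ and $g_n$ becomes $0$. If none arrives, $g_n$ grows by $1$. Thus $g_n$ and the increments of $\delta_n$ do not depend on the policy.

\vspace{1mm}
\noindent
\textbf{Reward:} In each slot $h_n$ grows by $1$, less $\delta_n$ if $n$ succeeds. A success in slot $t$ affects $w_t:=T-1-t$ later costs. Hence $V^\pi$ equals a policy-independent term minus
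\begin{equation}\label{eq_R}
R^\pi=p\sum_{t=0}^{T-1}w_t\,\E\sum_{n\in A(t)}\delta_n(t).
\end{equation}

\noindent
\textbf{Value functions:} Fix a deterministic Markov optimal policy \cite{put}. Let $W_s(x)$ be its expected reward from state $x$ in slot $s$ onwards. Let $Q_s(x,A)$ be the expected reward of scheduling the set $A$ in slot $s$ and continuing optimally. Telescoping gives
\begin{equation}\label{eq_tel}
V^\pi-V^*=\sum_s\E_\pi\big[W_s(X(s))-Q_s(X(s),A(s))\big],
\end{equation}
and every term is non-negative.

\section{Limits of Near Optimality}
All proofs are in the Appendix. We begin with the bound that the lower bounds will match.

\begin{theorem}\label{thm_up}
{\it For all $N\ge d$, $p$, $q$, $T$, $B\ge2$ and $x\in\mathcal X_B$,
$$V^\Delta(x)-V^*(x)\le4\,d\,p^2T^3(B+pT^2).$$}
\end{theorem}

Our main result is that no rate-blind policy does better. Below, $c$, $c_0$ and $C$ are positive absolute constants.

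\begin{theorem}\label{thm_low}
{\it There exist $c,c_0,C$ such that the following holds for $B\ge2$, $T\ge3$, $pT\le c_0$ and every rate-blind policy $\pi$.
\begin{enumerate}[(i)]
\item If $N\ge3d$, the gap of $\pi$ is at least $c\,dp^2T^3B$ for some $q$ and some $x\in\mathcal X_B$.
\item If $N\ge Cd$ and $pT^2\ge C$, the gap of $\pi$ from the fresh state is at least $c\,dp^3T^5$ for some $q$.
\end{enumerate}
Consequently, for $N\ge Cd$,
$$\inf_{\pi}\ \sup_{q,\;x\in\mathcal X_B}\big(V^\pi(x)-V^*(x)\big)=\Theta\big(dp^2T^3(B+pT^2)\big),$$
where the infimum is over rate-blind policies and the implied constants are absolute. The policy $\pi^\Delta$ attains this order.}
\end{theorem}

The guarantee in \cite{sks} holds at every stage, that is, for all horizons up to $T$ at once. For a guarantee of this kind, stationarity alone is an obstacle. A stationary policy is one map, possibly randomised, from states to actions. It may depend on all parameters, including $q$ and $T$.

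\begin{theorem}\label{thm_stat}
{\it There exist $c,c_0,C$ such that the following holds for $N\ge3d$, $T\ge C$, $pT\le c_0$ and $B\ge C(T+1/(pT))$. For some $q$ and some $x\in\mathcal X_B$, every stationary policy has gap at least $c\,dp^2T^3B$ from $x$ at one of the two horizons $T$ and $\lfloor T/200\rfloor$.}
\end{theorem}

\noindent
\textbf{Remarks:} Fix $d$, $B\ge2$ and $N\ge Cd$, and let $T$ grow as $p\to0$. By Theorem \ref{thm_up}, the worst-case gap of $\pi^\Delta$ over horizons up to $T$ tends to zero if $T=o(p^{-3/5})$. The bound of \cite{sks} needs $T=o(p^{-1/2})$. By Theorem \ref{thm_low}, the worst-case gap of every rate-blind policy stays away from zero at horizon $\lfloor ap^{-3/5}\rfloor$, for each $a>0$. \textit{So the exponent $3/5$ cannot be improved.}

The bounds also have a relative form. If $pT\le1/2$, a given source has no success with probability at least $1/2$, so $V^*\ge NT^2/4$. Hence
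$$\frac{V^\Delta}{V^*}-1\le\frac{16d}{N}\Big[(pT)^2\frac BT+(pT)^3\Big].$$
For $B\le pT^2$ the relative gap is therefore of \emph{third} order in $pT$. From the fresh state $V^*\le NT^2$, so Theorem \ref{thm_low}(ii) gives the matching lower bound $c(d/N)(pT)^3$. Taking $pT$ close to $c_0$ and $N/d$ fixed, we see that a constant relative loss remains however small $p$ is.

The constants in the lower bounds are very poor, and we have not tried to optimise them. The hard instances have unequal arrival rates. Some of these rates are zero, but by continuity they can be made positive.

\section{Examples}
We illustrate the two terms of the bound.

\vspace{1mm}
\noindent
\textbf{Initial ties:} Let $N=2$, $d=1$ and $T=3$. Both sources have age $B$ and gain $b=\lceil B/2\rceil$. One has $q_n=1$ and the other has $q_n=0$. By \eqref{eq_R}, scheduling the silent source first earns $2pb+p(B+1)$. Scheduling the active source first earns at most
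$$2pb+p\big[(1-p)(B+1)+p(B+1-b)\big],$$
which is smaller by $p^2b$. A rate-blind policy cannot tell the sources apart in slot $0$, so its gap is at least $p^2B/4$ for one of the two labellings. With arrival probability $1/T$ such a tie lasts for order $T$ slots, and this gives the term $p^2T^3B$.

\vspace{1mm}
\noindent
\textbf{Ties created by arrivals:} The second term has the following informal explanation. From the fresh state, gains grow to order $T$. Delivering a packet of a fast source is partly wasted, because that source is likely to be served again. This lowers its effective gain by order $pT^2$. The right choice therefore depends on the rates when two gains near the cut-off are within order $pT^2$ of each other. If sources receive only $O(1)$ packets each, such near-ties occur in a fraction of order $pT$ of the slots, and the rates cannot be learnt. A wrong choice costs order $p\cdot T\cdot pT^2$, so the total is of order $p^3T^5$.

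\section{Conclusion}
For small $pT$ and a large enough number of sources per channel, the worst-case gap of age-difference scheduling has order $dp^2T^3(B+pT^2)$. Memory, randomisation and knowledge of the horizon do not reduce this order unless the arrival rates are also known. Our lower bounds do not cover equal arrival rates or large $pT$, and the sharp order in these cases is not determined here.

\section*{Appendix}
The proofs use Lemmas \ref{lem_swap}--\ref{lem_pin}, given at the end, and the following construction.

\vspace{1mm}
\noindent
\textbf{Sample paths:} The outcome on channel $k$ in slot $t$ is an independent Bernoulli($p$) coin $\xi_{t,k}$. Let $S$ be the sum of all $dT$ coins. For $q_n<1$, give source $n$ an independent Poisson process on $\mathbb R$ of rate $\lambda_n=-\log(1-q_n)$. A packet arrives in slot $t$ when this process has a point in $(t,t+1]$. Let $\tau_n(t)$ be the distance from $t$ back to the last point, and let $y_n(t)=(t-\tau_n(t))^+$.

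Let $u_n(t)$ be the gain that source $n$ would have if it never succeeded. It is non-decreasing in $t$. It equals $\delta_n(0)$ until the first arrival, and $h_n(0)+\lceil y_n(t)\rceil$ afterwards. So for $x\in\mathcal X_B$,
\begin{equation}\label{eq_u}
y_n(t)\le u_n(t)\le\min\{y_n(t)+B+1,\ B+t\}.
\end{equation}
Under any policy, $\delta_n(t)=u_n(t)$ if $n$ has no success before slot $t$. If its last such success is in slot $s$, then
\begin{equation}\label{eq_delta}
\delta_n(t)=u_n(t)-u_n(s).
\end{equation}

At time $t$, rank the sources by increasing $\tau_n(t)$, and let $Z_r(t)$ be the $r$-th smallest value. Let $J_r(t,\varepsilon)$ count the sources with $Z_r(t)-\varepsilon\le\tau_n(t)<Z_r(t)$. For $r>N$, put $Z_r=\infty$ and $J_r=0$, with $0\cdot\infty=0$.

\vspace{2mm}
\noindent
\textbf{Proof of Theorem \ref{thm_up}:} By \eqref{eq_R}, the gap is at most $R^*\le pdT^2(B+T)$. This proves the claim if $pT>1$, so let $pT\le1$. By continuity we may assume $0<q_n<1$ for all $n$. Put
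$$\varepsilon_0=pT(B+T)/2,\qquad \varepsilon=\varepsilon_0+B+1\le2B+pT^2/2.$$

Run $\pi^\Delta$ and the optimal policy on the same arrivals and coins. Write $\delta,A$ for the first and $\delta^*,A^*$ for the second. In each slot, give every source of $A\cap A^*$ the same channel in both systems. If $w_s>0$, then \eqref{eq_near} and \eqref{eq_u} give
\begin{equation}\label{eq_add}
\delta^*_n(s)\le\delta^*_j(s)+\varepsilon_0\quad\text{for }j\in A^*(s),\ n\notin A^*(s).
\end{equation}
Let $F$ be the sum of the $d$ largest coordinates of a vector, and let $G_t=F(\delta^*(t))-F(\delta(t))$. By \eqref{eq_R},
\begin{equation}\label{eq_G}
V^\Delta-V^*\le p\sum_tw_t\,\E G_t .
\end{equation}

\noindent
\textbf{Step 1, the effect of a disagreement:} Put $r=d+S$ and $H_t=B+\min\{T,Z_r(t)\}$. Let $\theta$ be the $d$-th largest coordinate of $\delta(t)$. Any vector $v$ satisfies $F(v)\le d\theta+\sum_n(v_n-\theta)^+$, with equality at $v=\delta(t)$. Hence
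$$G_t\le\sum_n\big[(\delta_n^*(t)-\theta)^+-(\delta_n(t)-\theta)^+\big].$$
At most $S$ coordinates of $\delta(t)$ differ from those of $u(t)$. So $\theta\ge(t-Z_r(t))^+$, and each summand is at most $H_t$ by \eqref{eq_u}.

By \eqref{eq_delta}, the $n$-th summand can be positive only if $n$ has succeeded under $\pi^\Delta$, and its last such success was in a slot $s$ with $n\notin A^*(s)$. The summand is then also at most $u_n(s)$. Therefore
\begin{equation}\label{eq_charge}
G_t\le\sum_{s<t}\ \sum_{\substack{n\in A(s)\setminus A^*(s)\\ n\text{ succeeds in slot }s}}\min\{u_n(s),H_t\}.
\end{equation}

\noindent
\textbf{Step 2, the number of disagreements:} Fix $s<t$ and drop it from the notation. Call $n\in A\setminus A^*$ \emph{heavy} if $u_n>\varepsilon$, and let $K$ be the number of heavy sources. Put $S'=S-1$. We claim that if some coin of slot $s$ equals $1$, then
\begin{equation}\label{eq_K}
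K\le3S'+J_r(s,\varepsilon).
\end{equation}
Call a source \emph{untouched} if it has no success before $s$ in either system, so that $\delta_n=\delta_n^*=u_n$. All but at most $2S'$ sources are untouched. Suppose $K>3S'$. Then there is an untouched heavy source $i$, and $A^*\setminus A$ contains at least $S'+1$ untouched sources. Let $v$ be the smallest gain among the latter.

Since $\pi^\Delta$ takes the largest gains, all of $A$ has $u_n\ge\delta_n\ge v$. So at least $d+S'+1=r$ sources have $u_n\ge v$. By \eqref{eq_add}, $\varepsilon<u_i\le v+\varepsilon_0$, and hence $v>B+1$. Now \eqref{eq_u} gives $s-Z_r(s)\ge v-B-1$. The $r-1-J_r(s,\varepsilon)$ sources with $\tau_n<Z_r(s)-\varepsilon$ therefore have $u_n>v+\varepsilon_0$.

An untouched source with $u_n>v+\varepsilon_0$ belongs to $A^*$ by \eqref{eq_add}. It also belongs to $A$, because $i$ does. As $|A\cap A^*|\le d-K$, we obtain
$$d+S'-J_r(s,\varepsilon)\le d-K+2S',$$
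which implies \eqref{eq_K}.

\noindent
\textbf{Step 3, expectations:} In slot $s$, the sources that are not heavy contribute at most $pd\varepsilon$ to the expectation of \eqref{eq_charge}. The channels of the heavy sources are fixed before the coins of slot $s$ are drawn, and $H_t$ is symmetric in these coins. So the heavy sources contribute at most $\E[\xi_{s,1}KH_t]$. By \eqref{eq_K} and $K\le d$, this is at most
$$\E\Big[\xi_{s,1}\big(dB+3S'T+J_r(s,\varepsilon)Z_r(t)\big)\Big].$$

Condition on all the coins. This fixes $r$ and does not change the law of the arrivals. Suppose $r\le N$. Let $Z'$ be the value of $Z_r(t)$ after the points up to time $s$ are replaced by an independent copy. If $Z'<t-s$, then $Z_r(t)=Z'$. Otherwise $Z_r(t)\le Z_r(s)+t-s\le Z_r(s)+Z'$. Also, $Z'$ has the law of $Z_r(s)$ and is independent of the original points up to $s$. Lemma \ref{lem_space} thus bounds the conditional mean of $J_r(s,\varepsilon)Z_r(t)$ by $3(d+1+S')\varepsilon$.

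Finally, $\E[S'\mid\xi_{s,1}=1]\le pdT\le d$. Slot $s$ therefore contributes at most
$$pd\,(B+3pT^2+10\varepsilon)\le pd\,(21B+8pT^2)$$
to $\E G_t$. Since $\sum_ttw_t=\binom T3\le T^3/6$, the theorem follows from \eqref{eq_G}. \eop

\vspace{2mm}
\noindent
\textbf{Proof of Theorem \ref{thm_low}(i):} Take the instance of Lemma \ref{lem_pin} with horizon $T$, $z=0$ and $b=\lfloor(B+1)/3\rfloor\ge B/4$. Its $3d$ live and reserve sources start in the same state. Choose the $d$ live ones uniformly at random among them. It suffices to bound the gap averaged over this choice.

Let $s\le T/8$, so that $w_s\ge\max\{2,T/2\}$. By Lemma \ref{lem_pin}, scheduling a pristine live source in slot $s$ incurs a charge of at least $\chi=p^2bT^2/256$. So does scheduling one of the other $N-3d$ sources.

The expected number of sources that are not pristine is at most $ds/T+pds\le d/4$. So with probability at least $1/2$ there are fewer than $d/2$ of them. In that case more than $d/2$ scheduled sources are pristine. Suppose $k<d/2$ sources have had arrivals. As $\pi$ is rate-blind, all live sets containing these $k$ are equally likely given the history and the action. Each pristine source among the $3d$ is then live with probability $(d-k)/(3d-k)\ge1/6$.

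The expected charge in slot $s$ is thus at least $d\chi/24$, and there are at least $T/8$ such slots. The average gap is at least $dbp^2T^3(1/49152-pT)$, which proves (i). \eop

\vspace{2mm}
\noindent
\textbf{Proof of Theorem \ref{thm_low}(ii):} Let $\alpha=10^{-8}$. Choose a sufficiently large integer $M$, and then choose $c_0$ small and $C$ large in terms of $M$. Put
\begin{gather*}
m=\frac TM,\qquad \eta=\frac{\alpha m\,pT}{2400},\qquad \kappa=\frac{pT^2}{600},\\
\nu=\frac{d\eta}{2m},\qquad k=\lceil\nu/4\rceil\le d.
\end{gather*}
The hypotheses give $2\le\eta\le\alpha m/2$ and $pT^2\le m/100$. From the fresh state, \eqref{eq_u} gives $y_n\le u_n\le y_n+2$.

Take $M^2d$ sources to be active, and give the others rate $0$. Independently, each active source is \emph{fast}, with $\lambda_n=1/m$, with probability $1/(1+M^2)$. Otherwise it is \emph{slow}, with $\lambda_n=1/(M^2m)$. We bound the gap averaged over these types.

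For a slot $s\le5m$, let $Z=Z_{d-k+1}(s)$ and $\theta=s-Z-\eta$. Call a source of rank at most $d+k$ \emph{spoiled} if either it has a success before $s$, or it has $y_n(s)\le(1+pT)\theta$ and more than one point in $(0,s]$. Let $\mathcal E_s$ be the event that
\begin{enumerate}[(E1)]
\item $\alpha m\le\theta\le2\alpha m$;
\item $Z_{d+k}(s)\le Z+\eta$;
\item at most $3d$ sources have a point in $(0,s]$;
\item fewer than $k/2$ sources are spoiled.
\end{enumerate}
Let $\mathcal F_s$ be generated by the points in $(0,s]$, the coins before slot $s$ and the randomisation of $\pi$. Both $\mathcal E_s$ and $A(s)$ are $\mathcal F_s$-measurable.

\noindent
\textbf{Step 1, near-ties are frequent enough:} We show that
\begin{equation}\label{eq_freq}
k\sum_{s\le5m}\Pb(\mathcal E_s)\ge\alpha m\nu/256.
\end{equation}
With probability at least $1/2$ there are at most $2d$ fast sources. Fix such types, so that $\sum_n\lambda_n\le3d/m$. Read the processes backwards from $s$. Until $2d$ sources have shown a point, the remaining ones have total rate at least $d/(2m)$. Hence $\E Z\le2m$. By Lemma \ref{lem_space}, $J:=J_{d-k+1}(s,4800\eta)$ has mean at most $28800\nu\le115200k$. By Markov's inequality, the event
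$$\mathcal G_s=\{Z\le4m,\ J\le5\cdot10^5k\}$$
has probability at least $1/4$. The law of $(Z,J)$ does not depend on $s$. For each value $Z\le4m$, at least $\alpha m/2$ integers $s\in[0,5m]$ satisfy (E1). Thus $\sum_s\Pb(\mathcal G_s\cap\text{(E1)})\ge\alpha m/8$.

Given everything read up to the stopping time $Z$, condition (E2) has probability at least
$$\rho=\Pb(\mathrm{Poisson}(\nu)\ge2k-1).$$
We have $k\rho\ge\nu/8$. Indeed, if $\nu\le4$ then $k\rho=1-e^{-\nu}$. If $\nu>4$ then $2k-2\le\nu/2$, and Cantelli's inequality gives $\rho\ge1/2$.

Now condition on the identities and the values $\tau_n(s)$ of the first $d+k$ ranks, and suppose $\mathcal G_s$, (E1) and (E2) hold. Each remaining source has a point in $(0,s]$ with probability at most $3\alpha m\lambda_n$. The expected number that do is at most $9\alpha d$, so (E3) fails with probability at most $1/4$.

Since $pT\theta\le4800\eta$, at most $J+2k$ sources of rank at most $d+k$ have $y_n(s)\le(1+pT)\theta$. Each of these has an earlier point in $(0,s]$ with probability at most $3\alpha$. The coins before slot $s$ are independent of the arrivals, and their sum has mean at most $5pdm\le96000k/(\alpha M)$. For large $M$, the expected number of spoiled sources is therefore at most $k/8$. So (E4) fails with probability at most $1/4$.

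Altogether, $\sum_s\Pb(\mathcal E_s)\ge\frac12\cdot\frac{\alpha m}8\cdot\rho\cdot\frac12$, which gives \eqref{eq_freq}.

\noindent
\textbf{Step 2, the types remain uncertain:} Work on $\mathcal E_s$. At least $k$ sources $i\in A(s)$ lie outside the first $d-k$ ranks. They satisfy
$$\delta_i(s)\le u_i(s)\le\theta+2\eta\le3\alpha m.$$
At least $k$ sources of rank at most $d+k$ lie outside $A(s)$, and more than $k/2$ of these are not spoiled. Such sources $j$ satisfy $\delta_j(s)=u_j(s)\ge y_j(s)\ge\theta$. Form $\lceil k/2\rceil$ disjoint pairs $(i,j)$ of this kind, in an $\mathcal F_s$-measurable way. Call a pair \emph{favourable} if
\begin{enumerate}[(F1)]
\item $i$ has no point in $(0,s]$, or $i$ is fast;
\item $y_j(s)>(1+pT)\theta$, or $j$ is slow;
\item at most $2d$ sources with no point in $(0,s]$ are fast.
\end{enumerate}

As $\pi$ is rate-blind, the types are independent given $\mathcal F_s$. For an active source with $l$ points in $(0,s]$, the odds of being fast are
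$$M^{2(l-1)}\exp\big(-(1-M^{-2})s/m\big).$$
These odds are at least $e^{-5}$ for $l\ge1$, at most $1$ for $l=1$, and at most $M^{-2}$ for $l=0$. If $y_j(s)\le(1+pT)\theta$, then $j$ has exactly one point in $(0,s]$, because it is not spoiled. So (F1), (F2) and (F3) have conditional probabilities at least $e^{-5}/2$, $1/2$ and $1/2$, the last by Markov's inequality. They depend on the types of disjoint sets of sources. Each pair is thus favourable with conditional probability at least $e^{-5}/8$.

\noindent
\textbf{Step 3, exchanging a favourable pair:} Fix the types, the history up to $s$ and a favourable pair $(i,j)$. Let $D$ be any set of $d-1$ other sources. Write $I_n=\delta_n(s)(w_s-\ell_n)$, with $\ell_n$ as in Lemma \ref{lem_swap}. We show that
\begin{equation}\label{eq_I}
I_i\le(\theta+2\eta)(w_s-2\kappa),\qquad I_j\ge\theta(w_s-\kappa).
\end{equation}
Note that $w_s\ge T/2\ge2\kappa$.

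\textit{The bound for $i$.} If $i$ has no point in $(0,s]$, then $I_i=0$. Otherwise $i$ is fast, and it suffices to prove $\ell_i^-\ge2\kappa$. By (E3) and (F3), $\sum_n\lambda_n\le6d/m$. Let $6m\le t\le T-2$. Consider the event that $i$ has a point in $(t-m/50,t]$ and fewer than $d$ other sources have a point in $(t-m/20,t]$. By independence and Markov's inequality, its probability is at least $0.7(1-e^{-1/50})>0.013$.

Suppose this event occurs and $i$ has no success in slots $s+1,\dots,t-1$. By \eqref{eq_delta}, $\delta_i(t)\ge t-m/50-3\alpha m$. Hence
$$(1-pT/2)\,\delta_i(t)>t-m/20+2.$$
Fewer than $d$ other sources have a gain above the right-hand side. By \eqref{eq_near}, the optimal policy schedules $i$ in slot $t$. Thus the first success of $i$ after $s$ is in slot $t$ with probability at least $p(0.013-pT)\ge p/100$. It follows that
$$\ell_i^-\ge\frac p{100}\sum_{t\ge6m}w_t\ge\frac{pT^2}{300}=2\kappa.$$

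\textit{The bound for $j$.} If $y_j(s)>(1+pT)\theta$, then Lemma \ref{lem_swap} gives $I_j\ge\theta(1+pT)(1-pT/2)w_s\ge\theta w_s$. Otherwise $j$ is slow and $\delta_j(s)\le m$, and it suffices to prove $\ell_j^+\le\kappa$.

Let $t_1=m\sqrt M=T/\sqrt M$. Let $U$ count the sources with no point in $(0,s]$ and some point in $(5m,t_1]$. It is a sum of independent indicators. By (E3), for large $M$,
$$\E U\ge(M^2-3)d\big(1-e^{-(\sqrt M-5)/M^2}\big)\ge d\sqrt M/2.$$
Chebyshev's inequality gives $\Pb(U<2d)\le8/\sqrt M$. Further, $j$ has a point in $(s,T]$ with probability at most $1/M$, and there are $d$ or more successes from slot $s$ onwards with probability at most $pT$.

Outside these three events, at every $t\ge t_1$ more than $d$ sources have a gain above $5m$, while $\delta_j(t)\le m$. By \eqref{eq_near}, $j$ is then not scheduled in slot $t$ unless $w_t=0$. Hence, for large $M$ and small $c_0$,
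$$\ell_j^+\le pT\Big(t_1+T\Big(\frac8{\sqrt M}+\frac1M+pT\Big)\Big)\le\kappa.$$

This proves \eqref{eq_I}. As $\theta\kappa\ge\alpha m\kappa=4\eta T$, Lemma \ref{lem_swap} shows that replacing $D\cup\{i\}$ by $D\cup\{j\}$ raises $Q_s$ by
$$p(I_j-I_i)\ge p(\theta\kappa-2\eta T)\ge2p\eta T.$$

\noindent
\textbf{Step 4, summation:} The set $D$ was arbitrary, so the favourable pairs can be exchanged one after another. The $s$-th term of \eqref{eq_tel} is therefore at least $2p\eta T$ times the expected number of favourable pairs on $\mathcal E_s$. By Step 2 and \eqref{eq_freq}, the average gap is at least
$$2p\eta T\cdot\frac{e^{-5}}8\cdot\frac12\cdot\frac{\alpha m\nu}{256}=\frac{\alpha e^{-5}}{4096}\,dpT\eta^2.$$
Since $\eta=\alpha pT^2/(2400M)$, this proves (ii).

For the last assertion of the theorem, use (i) alone when $pT^2<C$, since then $B+pT^2\le(1+C)B$. Otherwise use the larger of (i) and (ii). The upper bound is Theorem \ref{thm_up}. \eop

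\vspace{2mm}
\noindent
\textbf{Proof of Theorem \ref{thm_stat}:} Take the instance of Lemma \ref{lem_pin} with $b=\lfloor B/4\rfloor$ and $z=\lfloor bpT/512\rfloor$. For large $C$ we have $b\ge B/5$ and $z\ge bpT/1024$, so $BpT\le5120z$. Let $T'=\lfloor T/200\rfloor\ge3$, and consider a pristine live source in a slot $s\le T'/8$.

At horizon $T$ we have $w_s\ge T/2$. The lower bound in \eqref{eq_L} gives
$$\beta_s\le p\big(Tz-bpT^2/256\big)\le-p^2bT^2/512.$$
At horizon $T'$ we have $T'/2\le w_s\le T/200$. As $B\ge T$, the upper bound in \eqref{eq_L} gives
$$L_s\le w_s\big(pTz/200+2BpT/200^2\big)\le w_sz/2,$$
and hence $\beta_s\ge pT'z/4$. Thus scheduling the source is charged at horizon $T$, and not scheduling it is charged at horizon $T'$. Both charges are at least $c_1p^2T^2B$, for an absolute constant $c_1>0$.

Under a stationary policy, the states and actions in these slots have the same law at both horizons. Each live source is pristine in slot $s$ with probability at least $1-s/T-ps\ge1/2$. The two gaps therefore sum to at least
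$$\frac d2\cdot\frac{T'}8\cdot c_1p^2T^2B-2dbp^3T^4.$$
This proves the theorem for small $c_0$. \eop

\begin{lemma}\label{lem_swap}
{\it Fix a slot $s$, a state $x$, a set $D$ of $d-1$ sources and a source $n\notin D$. Schedule $D\cup\{n\}$ in slot $s$ and continue optimally. Let $\sigma$ be the first slot after $s$ in which $n$ succeeds, with $w_\sigma=0$ if there is none. Let $\ell_n^-$ and $\ell_n^+$ be the means of $w_\sigma$ given that $n$ succeeds in slot $s$ and given that it fails, respectively. Then
$$Q_s(x,D\cup\{n\})=Q_s(x,D)+p\,\delta_n(w_s-\ell_n)$$
for some $\ell_n$ with
$$0\le\ell_n^-\le\ell_n\le\ell_n^+\le w_s\min\{1,pT/2\}.$$
In particular, replacing an empty scheduled source by another source never lowers $Q_s$. If $w_s>0$, every optimal action $A^*$ satisfies
\begin{equation}\label{eq_near}
\delta_j\ge(1-pT/2)\,\delta_n\quad\text{for }j\in A^*,\ n\notin A^*.
\end{equation}}
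\end{lemma}
\vspace{1mm}
\noindent
\textbf{Proof:} Let $X^-$ and $X^+$ be the next states after a success and after a failure of $n$, with all other randomness shared. They differ only in the gain of $n$, which is larger by $\delta_n$ in $X^+$. The difference of the two $Q$-values is
$$p\big(w_s\delta_n-\E[W_{s+1}(X^+)-W_{s+1}(X^-)]\big).$$
A controller that starts from one of these states can simulate the optimal policy started from the other. With identical actions and outcomes, the realised rewards differ by exactly $\delta_nw_\sigma$. The two possible simulations give
$$\delta_n\ell_n^-\le\E[W_{s+1}(X^+)-W_{s+1}(X^-)]\le\delta_n\ell_n^+.$$
This defines $\ell_n$; if $\delta_n=0$, take $\ell_n=\ell_n^-=\ell_n^+$. Clearly $\ell_n^+\le w_s$, and $\ell_n^+\le p\sum_{t>s}w_t\le pTw_s/2$. For \eqref{eq_near}, take $D=A^*\setminus\{j\}$. Optimality gives $\delta_jw_s\ge\delta_j(w_s-\ell_j)\ge\delta_n(w_s-\ell_n)$. \eop

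\begin{lemma}\label{lem_space}
{\it Suppose at least $r$ sources have positive rates. For any $t$ and $\varepsilon>0$, the variables $Z=Z_r(t)$ and $J=J_r(t,\varepsilon)$ satisfy
$$\E J\le\varepsilon\sum_n\lambda_n,\qquad \E[JZ]\le r\varepsilon,\qquad \E J\cdot\E Z\le2r\varepsilon.$$}
\end{lemma}
\vspace{1mm}
\noindent
\textbf{Proof:} Discard the sources of rate $0$. If $r=1$ then $J=0$, so let $r\ge2$. The $\tau_n=\tau_n(t)$ are independent exponential variables. Fix $n$, and let $\zeta$ be the $(r-1)$-th smallest of the others. Source $n$ is counted by $J$ exactly on the event $\mathcal B_n=\{\zeta-\varepsilon\le\tau_n<\zeta\}$, and then $Z=\zeta$. The density of $\tau_n$ is non-increasing and at most $\lambda_n$. So $\Pb(\mathcal B_n)\le\lambda_n\varepsilon$, and
$$\zeta\,\Pb(\mathcal B_n\mid\zeta)\le\varepsilon\,\Pb(\tau_n<\zeta\mid\zeta).$$
The event $\tau_n<\zeta$ says that $n$ has rank below $r$. Summing over $n$ gives the first two bounds.

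Read backwards from $t$, the variable $Z$ is the time needed for $r$ different processes to show a point. Restart this count at the stopping time $\tau_n+\varepsilon$. The remaining wait is at most an independent copy of $Z$, so
$$\E Z\le\E\min\{Z,\tau_n+\varepsilon\}+\Pb(Z>\tau_n+\varepsilon)\,\E Z.$$
Next, $\min\{Z,\tau_n\}$ is the minimum of $\tau_n$ and an independent variable, namely the $r$-th smallest of the others (infinite if there is none). Hence $\lambda_n\E\min\{Z,\tau_n\}=\Pb(\tau_n\le Z)$, and
$$\Pb(Z\le\tau_n+\varepsilon)\,\E Z\le(1/\lambda_n+\varepsilon)\,\Pb(\tau_n\le Z).$$
The event on the left equals $\{\tau_n\ge\zeta-\varepsilon\}$. By the memoryless property,
$$\Pb(\mathcal B_n)\le\min\{1,\lambda_n\varepsilon\}\,\Pb(Z\le\tau_n+\varepsilon).$$
Thus $\Pb(\mathcal B_n)\,\E Z\le2\varepsilon\,\Pb(\tau_n\le Z)$. Summing over $n$ gives the third bound. \eop

\vspace{2mm}
The last lemma concerns the following instance. Let $N\ge3d$ and $pT\le1/2$, and let $b\ge1$ and $z\ge0$ be integers with $3b+z\le B+1$. All initial ages $h_n$ equal $B$. There are $d$ \emph{live} sources with $q_n=1/T$ and gain $b+z$, and $2d$ \emph{reserve} sources with $q_n=0$ and gain $b$. The other sources have $q_n=0$ and gain $0$. The horizon is any $T'\le T$, so here $w_t=T'-1-t$. A source is \emph{pristine} until its first arrival or success.

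Consider also one live source on its own, which earns $pw_t(\delta-b)$ if scheduled in slot $t$ and $0$ otherwise. Let $\Phi_t\ge0$ be the optimal value of this auxiliary problem. Let $\beta_t$, a function of the source's state, be the $Q$-value of scheduling it minus that of not scheduling it.

In the full system, charge a policy $|\beta_t|$ for each live source that it schedules when $\beta_t<0$, or leaves out when $\beta_t>0$. Also charge it $pw_tb$ for each scheduled empty source that is not live.

\begin{lemma}\label{lem_pin}
{\it The gap of any policy is at least its expected total charge minus $dbp^3T^4$. For a pristine live source in a slot $s$ with $w_s\ge2$, we have $\beta_s=p(w_sz-L_s)$, where
\begin{equation}\label{eq_L}
\frac{bpw_s^3}{32T}\le L_s\le pw_s^2\Big(z+\frac{(B+T)w_s}T\Big).
\end{equation}}
\end{lemma}
\vspace{1mm}
\noindent
\textbf{Proof:} Subtract $b$ from every scheduled gain in \eqref{eq_R}. Telescoping as in \eqref{eq_tel}, each live source then contributes $\Phi_0$ minus its expected charge. Each other source contributes minus its expected charge. Hence
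$$R^\pi=\bar R-\E[\text{total charge}],\qquad\bar R:=pdb\sum_tw_t+d\Phi_0.$$

Now let every live source follow the auxiliary optimal policy. Fill the free channels with reserves, preferring those that hold a packet. In any slot, at most $(S-d)^+$ empty reserves are used, and
$$\E(S-d)^+\le\E[S(S-1)]/d\le dp^2T^2.$$
So $R^*\ge\bar R-dbp^3T^4$, which is the first claim.

The proof of Lemma \ref{lem_swap} applies to the auxiliary problem as well. For a source with gain $\delta$ it gives $\beta_t=p(w_t(\delta-b)-L_t)$, where
$$L_t=\E[\Phi_{t+1}(X^+)-\Phi_{t+1}(X^-)]\in[\delta\ell^-,\ \delta pTw_t/2].$$
In particular $\beta_t>0$ whenever $\delta\ge2b$ and $w_t>0$.

Suppose a pristine source succeeds in slot $s$. After its next arrival, and until its next success, its gain is at least $B+1-b-z\ge2b$. It is then scheduled whenever $w_t>0$. For $1\le l\le w_s$, an arrival occurs in slots $s,\dots,s+l-1$ with probability $1-(1-1/T)^l\ge l/(2T)$. Independently, all its coins in slots $s+1,\dots,s+l-1$ are $0$ with probability at least $1/2$. Therefore
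$$\ell^-\ge\frac p{4T}\sum_{l=1}^{w_s}l(w_s-l)=\frac{p(w_s^3-w_s)}{24T}\ge\frac{pw_s^3}{32T},$$
which gives the lower bound in \eqref{eq_L}.

For the upper bound,
$$L_s\le\E\Phi_{s+1}(X^+)\le p\sum_{t>s}w_t\,\E[u(t)-b].$$
Here $u(t)-b=z$ unless a packet has arrived. That has probability at most $w_s/T$, and in any case $u(t)\le B+T$. \eop

\end{document}
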